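# When Can the Error Distribution of a Time Series Regression Be Estimated?

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider a linear regression with independent, identically distributed errors and regressors that are only assumed to be predetermined. The worst-case difficulty of estimating the error distribution is governed by one observable quantity, the sum $H_n$ of the recursive leverages. For errors with mean zero, finite variance and a Lipschitz density, the minimax risk in the uniform norm, over all designs of any dimension with $\mathsf EH_n\le H$, has exact order $n^{-1/2}+H/n$. Centred recursive residuals attain this rate. Least squares residuals do not: in models with an intercept their worst-case rate is $n^{-1/2}+(H/n)^{3/4}$, up to logarithmic factors. If $H_n=\mathrm o_{\mathsf P}(n)$, a continuous error distribution with a squared logarithmic moment can be estimated up to location, without an initial estimator. Beyond that boundary, identification can fail. Two regressors with an arbitrarily small exponential growth rate can make different normal distributions observationally equivalent. Three unrestricted regressors can make any two error densities indistinguishable. Consequences for the gauge of outlier detection rules are derived.

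**Keywords:** Feedback, Gauge, Identification, Marked and weighted empirical distributions, Minimax rates, Recursive residuals.

**JEL classification:** C01, C14, C22

## 1 Introduction

Residuals stand in for errors whenever one tests for normality, forms a prediction interval or chooses a cut-off for outliers. We ask when the error distribution can be recovered at all in the regression
$$y_i=x_i'\beta+\varepsilon_i,\qquad i=1,\dots,n. \tag{1.1}$$
The errors are independent with distribution function $\mathsf F$. The regressors are predetermined, so $x_i$ may depend on past errors in any way.

Berenguer-Rico, Johansen and Nielsen (2019), henceforth BJN, show that uniform consistency of marked and weighted empirical distributions of residuals needs much less than the corresponding central limit theory. They still require a deterministic normalization of the regressors, a moment bound for the normalized regressors and an initial estimator with a polynomial rate. This leaves open what is really needed, and whether some other use of the data would work without such conditions.

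Our answer involves the *recursive leverages* and their sum,
$$h_i=x_i'V_i^{+}x_i,\qquad H_n=\sum_{i=1}^nh_i,\qquad\text{where } V_i=\sum_{j\le i}x_jx_j' \tag{1.2}$$
and $V^+$ is the Moore–Penrose inverse. The sum $H_n$ is observable and needs no normalization. It is of order $\log n$ for a fixed number of stationary, polynomially trending or random walk regressors. It is of order $n$ for exponentially growing ones.

The main result, Theorem 3.6, concerns errors with mean zero, finite variance and a Lipschitz density. Over all designs with $\mathsf EH_n\le H$, the minimax risk for estimating $\mathsf F$ has exact order $n^{-1/2}+H/n$. Together with Theorems 3.3, 3.5 and 3.7, this gives three thresholds for such errors. The first is located up to logarithmic factors.

| Order of $H_n$ | Below it, for every design | Above it, for some designs |
|---|---|---|
| $n^{1/3}$ | least squares residuals, with an intercept, have the classical expansion | they are not root-$n$ consistent |
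| $n^{1/2}$ | centred recursive residuals have the classical expansion | no estimator is root-$n$ consistent |
| $n$ | $\mathsf F$ can be estimated consistently | $\mathsf F$ is not identified, already at this order |

The last threshold does not rely on a finite variance. When $H_n=\mathrm o_{\mathsf P}(n)$ and $\mathsf F$ is continuous, Theorem 3.1 gives a Glivenko–Cantelli theorem for marked and weighted residual distributions that covers inconsistent estimators too. Theorem 3.2 uses it to estimate $\mathsf F$ up to location under a squared logarithmic moment. At the other extreme, Theorem 3.4 shows that with three unrestricted regressors no test can tell any two error densities apart. The negative results are worst-case statements. They do not say that every design with large $H_n$ is problematic, see Remark 3.3.

Sufficient conditions for residual empirical processes in time series are given by Koul and Levental (1989), Koul and Ossiander (1994), Lee and Wei (1999), Engler and Nielsen (2009) and Johansen and Nielsen (2016a). For fixed designs with $d$ regressors, Portnoy (1986) and Mammen (1996) find a bias of order $d/n$ in the residual distribution. Chen and Lockhart (2001) obtain the classical expansion when $d^3\log^2d=\mathrm o(n)$, and Theorem 3.7(a) is a counterpart of their result under feedback. Lai and Wei (1982) prove that the residual variance is consistent when the logarithm of the largest eigenvalue of $V_n$ is $\mathrm o(n)$.

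Failures of least squares under feedback are also known. They occur in autoregressions with common explosive roots (Nielsen, 2008; Phillips and Magdalinos, 2013) and with many weakly exogenous regressors (Mikusheva and Sølvsten, 2024). In both settings, knowledge of the feedback structure permits a repair. Chen, Qian, Rakhlin and Zhivotovskiy (2026) show that two predictable regressors, unlike one, can explain almost all the variation of pure noise. Khamaru et al. (2021) give minimax lower bounds for coefficients in adaptive designs. To our knowledge, neither the minimax rate for $\mathsf F$ nor its lack of identification has been established before.

The model and three tools are in §2, the main results in §3 and the application to outlier detection in §4. Longer proofs are deferred to the Appendix.

## 2 Model and main tools

The dimension $d$, the parameter $\beta$, the regressors and the filtration may all depend on $n$. In asymptotic statements $\mathsf F$ is fixed.

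**Assumption 2.1** *There is a filtration $(\mathcal F_i)$ such that $x_i$ is $\mathcal F_{i-1}$-measurable, while $\varepsilon_i$ is $\mathcal F_i$-measurable and independent of $\mathcal F_{i-1}$, with distribution function $\mathsf F$.*

This is the basic assumption of BJN, except that $\mathsf F$ refers to the unscaled errors and continuity is imposed separately. It is maintained throughout. An estimator is any function of $(x_i,y_i)_{i\le n}$. We write $\mathsf F_n$ and $\bar\varepsilon$ for the empirical distribution function and the average of the errors.

The leverage $h_i$ lies in $[0,1]$ and equals one exactly when $x_i$ is outside the range of $V_{i-1}$. Otherwise $(1-h_i)^{-1}=1+x_i'V_{i-1}^+x_i$. At most $2H_n$ leverages exceed $1/2$. If $V_m$ is invertible, then
$$H_n-m\le-\sum_{i=m+1}^n\log(1-h_i)=\log\det V_n-\log\det V_m. \tag{2.1}$$

**Example 2.1** Consider a single sequence of regressors of fixed dimension, with $V_m$ invertible for some $m$. By (2.1), $H_n=\mathrm O\{\log n+\log(1+\max_{i\le n}|x_i|)\}$. Polynomial growth gives $H_n=\mathrm O(\log n)$, and subexponential growth gives $H_n=\mathrm o(n)$. For $x_i=2^i$ we have $H_n/n\to3/4$.

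The *first tool* is the least squares recursion of Lai and Wei (1982), see also Wei (1987). Put
$$S_i=\sum_{j\le i}x_j\varepsilon_j,\qquad Q_i=S_i'V_i^+S_i,\qquad v_i=x_i'V_{i-1}^+S_{i-1}.$$
Let $\hat\beta_i=V_i^+\sum_{j\le i}x_jy_j$. Then $Q_n=\sum_i\{x_i'(\hat\beta_n-\beta)\}^2$, and $v_i=x_i'(\hat\beta_{i-1}-\beta)$ whenever $h_i<1$.

**Lemma 2.1** *Suppose $\mathsf E\varepsilon_i=0$ and $\mathsf E\varepsilon_i^2=\sigma^2<\infty$. Then*
$$R_n:=Q_n+\sum_i(1-h_i)v_i^2=\sum_ih_i\varepsilon_i^2+2\sum_i(1-h_i)v_i\varepsilon_i. \tag{2.2}$$
*Moreover, $\mathsf ER_n=\sigma^2\mathsf EH_n$, and $\mathsf P(R_n>t)\le\sigma^2a/t+\mathsf P(H_n>a)$ for all $a,t>0$.*

The *second tool* replaces chaining over the parameter space. It uses the PAC-Bayesian change of measure, see Audibert and Catoni (2011) and Seldin et al. (2012). We perturb the fitted values rather than the parameter, and compare them with their own recursive forecasts. The cost is then expressed through $H_n$, whatever the dimension or scale of the regressors. Below, $\mathsf E_\xi$ integrates over an auxiliary standard normal variable $\xi$ only.

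**Lemma 2.2** *Let $g_i(z,e)$ be bounded functions, jointly measurable with respect to $\mathcal F_{i-1}$ and the Borel sets in $(z,e)$. Let $\Lambda_i(z)=\log\int\exp\{g_i(z,e)\}\,d\mathsf F(e)$ and $\tau>0$. There is a variable $M>0$ with $\mathsf EM=1$ such that, simultaneously for all $b\in\mathbb R^d$ and with $u_i=x_i'b$,*
$$\sum_i\mathsf E_\xi\{g_i(u_i+\tau\xi,\varepsilon_i)-\Lambda_i(u_i+\tau\xi)\}\le\log M+K_\tau(b),$$
*where*
$$K_\tau(b)=H_n+\sum_{i:h_i>1/2}\log(2+u_i^2/\tau^2).$$

The *third tool* is a least favourable design. For $\rho>1$ and $\delta_\rho=\rho-1/\rho$, let $x_i=(x_{1i},x_{2i})'$ with
$$x_{1i}=\rho^{i-1},\qquad x_{21}=0,\qquad x_{2,i+1}=\rho x_{2i}-\delta_\rho y_i. \tag{2.3}$$
These are an exponential trend and a distributed lag of $y$. Let $\mathsf P^*$ be the law of the infinite data sequence when $\beta=0$ and the errors are $\mathsf N(0,\rho^2)$. Let $\mathsf P_\theta$ be its law when $\beta=(\theta,1)'$ and the errors are $\mathsf N(0,1)$. The recursion is the feedback code of Schalkwijk and Kailath (1966). It turns $y$ into a Gaussian all-pass process in the sense of Breidt, Davis and Trindade (2001).

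**Lemma 2.3** *(a) $\mathsf P^*$ is the mixture of the laws $\mathsf P_\theta$ over $\theta\sim\mathsf N(0,\rho^2-1)$.*

*(b) For every data sequence with $y_1\ne0$ we have $h_i\ge1-\rho^{-2}$ and, for $n\ge3$,*
$$H_n-2\le-\sum_{i=3}^n\log(1-h_i)\le2n\log\rho+\log\frac{4n\sum_{i\le n}y_i^2}{\delta_\rho^2y_1^2}.$$

## 3 Uniform consistency results

### 3.1 Consistency when $H_n$ is of smaller order than $n$

We begin with the marked and weighted empirical distribution. Let $p\in\mathbb N_0$ and $\Psi_p(c)=\mathsf E\varepsilon_i^p1_{(\varepsilon_i\le c)}$.

**Theorem 3.1** *Suppose $\mathsf F$ is continuous and $\mathsf E|\varepsilon_i|^p<\infty$. Let the weights $w_{in}$ be $\mathcal F_{i-1}$-measurable, with*
$$\lim_{A\to\infty}\limsup_{n\to\infty}n^{-1}\sum_i\mathsf E|w_{in}|1_{(|w_{in}|>A)}=0.$$
*Let $\kappa_n\ge1$, possibly random, satisfy $\kappa_n(1+H_n)=\mathrm o_{\mathsf P}(n)$, and put*
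$$\mathcal B_n=\Big\{b:\ n^{-1}\sum_i\log^2(1+|x_i'b|)\le\kappa_n\Big\}.$$
*Then*
$$\sup_{b\in\mathcal B_n}\sup_{c\in\mathbb R}\Big|n^{-1}\sum_iw_{in}\{\varepsilon_i^p1_{(\varepsilon_i\le c+x_i'b)}-\Psi_p(c+x_i'b)\}\Big|=\mathrm o_{\mathsf P}(1).$$

**Remark 3.1** The consistency statement in Theorem 3.3 of BJN follows, though not its rate, and this includes their explosive example. They have a deterministic $N$ with $\mathsf E\sum_i|N'x_i|=\mathrm O(n^{1/2})$. Prepend $d$ artificial observations with zero weights, whose regressors are the columns of $(N')^{-1}$. By (2.1), the extended sample has $H_n=\mathrm O_{\mathsf P}(\log n)$. Their estimation error $b$ satisfies $n^{-1}\sum_i|x_i'b|=\mathrm o_{\mathsf P}(1)$, so it lies in $\mathcal B_n$ with probability tending to one. Continuity of $\Psi_p$ completes the argument.

Theorem 3.1 removes the need for an initial estimator. For a candidate coefficient with residuals $r_1,\dots,r_n$, consider the problem
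$$\text{maximize }\ n^{-2}\sum_{i,j}e^{-(r_i-r_j)^2/2}\quad\text{subject to}\quad n^{-1}\sum_i\log^2(1+|r_i|)\le\Big(\frac n{1+H_n}\Big)^{1/2}. \tag{3.1}$$
Let $\tilde\beta$ be a solution, or zero if the constraint cannot be met. Let $\tilde{\mathsf F}_n$ be the empirical distribution function of its residuals. The objective is the minimum error entropy criterion, which Fan, Hu, Wu and Zhou (2016) analyze by Fourier methods for independent data.

**Theorem 3.2** *Suppose $\mathsf F$ is continuous, $\mathsf E\log^2(1+|\varepsilon_i|)<\infty$ and $H_n=\mathrm o_{\mathsf P}(n)$. Let $m_n$ be a median of the numbers $x_i'(\tilde\beta-\beta)$. Then*
$$n^{-1}\sum_i\min\{1,|x_i'(\tilde\beta-\beta)-m_n|\}=\mathrm o_{\mathsf P}(1),\qquad\sup_c|\tilde{\mathsf F}_n(c)-\mathsf F(c+m_n)|=\mathrm o_{\mathsf P}(1).$$

The shift cannot be avoided, since the model may contain an intercept and $\mathsf F$ is not centred.

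### 3.2 Limits to identification

Let $\hat\varepsilon_i=y_i-x_i'\hat\beta_n$ and $\hat\sigma^2=n^{-1}\sum_i\hat\varepsilon_i^2$.

**Theorem 3.3** *(a) Suppose the errors have mean zero and variance $\sigma^2<\infty$. For every design,*
$$\sigma^2(1-H_n/n)+\mathrm o_{\mathsf P}(1)\le\hat\sigma^2\le\sigma^2+\mathrm o_{\mathsf P}(1).$$

*(b) Fix any $\rho>1$ and use the design (2.3). No estimator of $\sigma^2$, or of $\mathsf F$ up to location, is consistent under $\mathsf P^*$ and under every $\mathsf P_\theta$. Under the common law in Lemma 2.3(a), $H_n/n\to1-\rho^{-2}$ and $\hat\sigma^2\to1$ in probability.*

Asymptotically, the data therefore place $\sigma^2$ between the residual sum of squares divided by $n$ and the same sum divided by $n-H_n$. In part (b) these end points converge to $1$ and $\rho^2$, which are the variances of the two observationally equivalent explanations. Hence neither end point can be improved in general.

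**Remark 3.2** Explosive growth can be traded for dimension. Restart (2.3) every $\ell$ observations with $\rho=e^{1/\ell}$. Give each stretch its own trend regressor and its own independent $\theta$, and keep the second regressor common. Lemma 2.3(a) applies to each stretch. Thus $\mathsf N(0,1)$ and $\mathsf N(0,e^{2/\ell})$ are equivalent in a design with $\lceil n/\ell\rceil+1$ regressors, each with a bounded second moment under the common law.

With a third regressor and no bound on growth, the loss of identification is complete.

**Theorem 3.4** *Let $\mathsf f_0,\mathsf f_1$ be any two densities and let $\delta>0$. There are two families of models with $d=3$, not depending on $n$, whose error densities are $\mathsf f_0$ and $\mathsf f_1$ respectively, with the following property. A mixture over the first family and a mixture over the second give laws for the whole sequence $(x_i,y_i)_{i\ge1}$ that are within $\delta$ in total variation.*

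Consequently, a test of $\mathsf f_0$ against $\mathsf f_1$ that has level $\alpha$ for all designs with three regressors has worst-case power at most $\alpha$, at every sample size.

**Remark 3.3** A single regressor causes no such problem, whatever $H_n$ is. The next argument extends the one-dimensional phenomenon noted by Chen et al. (2026) to errors with mean zero and finite variance. Let $T_i=S_i/V_i^{1/2}$, with $0/0=0$, so that $T_i=(1-h_i)^{1/2}T_{i-1}\pm h_i^{1/2}\varepsilon_i$ with a predictable sign. If $|\varepsilon_i|\le A$, then
$$\mathsf E(T_i^4\mid\mathcal F_{i-1})-T_{i-1}^4\le h_i(-T_{i-1}^4+6A^2T_{i-1}^2+4A^3|T_{i-1}|+A^4),$$
which is bounded above. Hence $Q_n=T_n^2=\mathrm O_{\mathsf P}(n^{1/2})$. A general error is the sum of a bounded centred part and a part of arbitrarily small variance. Since projection reduces length, $Q_n=\mathrm o_{\mathsf P}(n)$.

### 3.3 The minimax rate

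**Assumption 3.1** *The errors have mean zero, variance $0<\sigma^2<\infty$ and a density $\mathsf f$ with $|\mathsf f(c)-\mathsf f(c')|\le L\sigma^{-2}|c-c'|$, where $L\ge1$.*

All centred normal distributions satisfy this with $L=1$. We use the recursive residuals of Brown, Durbin and Evans (1975), unstandardized and set to zero at points of high leverage. With $\bar e$ denoting their average, let
$$e_i=(y_i-x_i'\hat\beta_{i-1})1_{(h_i\le1/2)},\qquad\mathsf F_n^{\rm rec}(c)=n^{-1}\sum_i1_{(e_i-\bar e\le c)}.$$

**Theorem 3.5** *Let Assumption 3.1 hold.*

*(a) For every $n$ and every design, with $C$ depending only on $L$,*
$$\mathsf E\|\mathsf F_n^{\rm rec}-\mathsf F\|_\infty\le C(n^{-1/2}+\mathsf EH_n/n).$$

*(b) If $H_n=\mathrm o_{\mathsf P}(n^{1/2})$, then, uniformly in $c$,*
$$\mathsf F_n^{\rm rec}(c)=\mathsf F_n(c)+\mathsf f(c)\bar\varepsilon+\mathrm o_{\mathsf P}(n^{-1/2}). \tag{3.2}$$

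We call (3.2) the classical expansion, since it is the one obtained when only a mean is estimated. Let $\mathcal M_n(H,L)$ be the class of all models, of any dimension, that satisfy Assumptions 2.1, 3.1 and $\mathsf EH_n\le H$.

**Theorem 3.6 (Minimax rate)** *There is a constant $C$, depending only on $L$, such that for all $n\ge1$ and $0\le H\le n$,*
$$C^{-1}\Big(n^{-1/2}+\frac Hn\Big)\le\inf_{T}\sup_{\mathcal M_n(H,L)}\mathsf E\|T-\mathsf F\|_\infty\le C\Big(n^{-1/2}+\frac Hn\Big),$$
*where the infimum is over all estimators. The upper bound is attained by $\mathsf F_n^{\rm rec}$, which does not use $H$ or $L$. The lower bound holds already for two regressors and normal errors.*

**Proof of Theorem 3.6.** The upper bound is Theorem 3.5(a). For the lower bound we may assume that $T$ takes values in $[0,1]$. If $0<\log\rho\le1/4$, the distribution functions of $\mathsf N(0,1)$ and $\mathsf N(0,\rho^2)$ are at uniform distance $\Delta\ge c_0\log\rho$, for an absolute constant $c_0>0$.

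First take $x_i=0$ and $\log\rho=n^{-1/2}/4$. The Kullback–Leibler divergence between the two samples is at most $n\log^2\rho=1/16$. Their total variation distance is then below $1/2$, so the two risks sum to at least $\Delta/2$. This proves the bound if $H\le n^{1/2}$, and also if $n$ is bounded.

Now let $H>n^{1/2}$ and let $n$ be large. Use (2.3) with $\log\rho=H/(4n)$, so that $\delta_\rho\ge n^{-1/2}/2$. Under $\mathsf P^*$, and under $\mathsf P_\theta$ with $|\theta|\le n$, the recursion (A.1) in the Appendix gives $\mathsf Ey_i^2\le n^2+2$. Also $\mathsf E\log y_1^2\ge-4$, because the density of $y_1$ is at most one. By Lemma 2.3(b) and Jensen's inequality,
$$\mathsf EH_n\le H/2+C\log n\le H.$$
So all these models belong to $\mathcal M_n(H,L)$. By Lemma 2.3(a) and the triangle inequality, the risk under $\mathsf P^*$ and the average risk under $\mathsf P_\theta$ sum to at least $\Delta\ge c_0H/(4n)$. The values $|\theta|>n$ contribute at most $n^{-2}$ to that average. ∎

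The empirical distribution function $\hat{\mathsf F}_n$ of the least squares residuals $\hat\varepsilon_i$ is not rate optimal.

**Theorem 3.7** *Let $1\le\bar H_n\le n$ be deterministic.*

*(a) Suppose Assumption 3.1 holds, the regressors include an intercept and $H_n=\mathrm O_{\mathsf P}(\bar H_n)$. Then*
$$\sup_c|\hat{\mathsf F}_n(c)-\mathsf F_n(c)-\mathsf f(c)\bar\varepsilon|=\mathrm O_{\mathsf P}\{(\bar H_n/n)^{3/4}\log n\}.$$

*(b) Suppose $\bar H_n/(n^{1/3}\log n)\to\infty$. There are models with standard normal errors, an intercept and two further regressors, with $H_n\le\bar H_n$ for large $n$, such that for an absolute constant $c_1>0$,*
$$\mathsf P\Big[\hat{\mathsf F}_n(0)-\mathsf F(0)\ge c_1\{\bar H_n/(n\log n)\}^{3/4}\Big]\to1.$$

For instance, take $\bar H_n=n^{0.4}$ in part (b). The least squares residual distribution is then not root-$n$ consistent, while $\mathsf F_n^{\rm rec}$ satisfies (3.2) on the same data. The reason is that full-sample fitted values depend on later regressors. These can record whether earlier errors clustered near a particular quantile.

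## 4 Application to the gauge

The first step of a Huber-skip procedure declares an observation outlying if its absolute residual exceeds $c$ estimated standard deviations. The gauge is the frequency of such declarations when there are no outliers, see Hendry and Santos (2010) and Johansen and Nielsen (2016b). For $c\ge0$ define
$$\hat\gamma_c=n^{-1}\sum_i1_{(|\hat\varepsilon_i|>\hat\sigma c)},\qquad\hat\gamma_c^{\rm rec}=n^{-1}\sum_i1_{(|e_i-\bar e|>\hat\sigma c)},\qquad\gamma_c=\mathsf P(|\varepsilon_1|>\sigma c).$$

**Theorem 4.1** *(a) Suppose $\mathsf F$ is continuous with mean zero and finite variance, and $H_n=\mathrm o_{\mathsf P}(n)$. Then $\sup_{c\ge0}|\hat\gamma_c-\gamma_c|=\mathrm o_{\mathsf P}(1)$.*

*(b) Suppose Assumption 3.1 holds, $\mathsf E\varepsilon_i^4<\infty$ and $H_n=\mathrm o_{\mathsf P}(n^{1/2})$. Put $\mathsf f_\pm=\mathsf f(\sigma c)\pm\mathsf f(-\sigma c)$. For each $c>0$,*
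$$\hat\gamma_c^{\rm rec}-\gamma_c=n^{-1}\sum_i\Big\{1_{(|\varepsilon_i|>\sigma c)}-\gamma_c-\mathsf f_-\varepsilon_i-\frac{c\,\mathsf f_+}{2\sigma}(\varepsilon_i^2-\sigma^2)\Big\}+\mathrm o_{\mathsf P}(n^{-1/2}).$$

In both parts the only condition on the design concerns a number that the investigator can compute. The next result shows that some such condition is needed for any outlier detection rule, even one that is given the error variance of the clean model.

**Theorem 4.2** *Fix $n$. Consider any rule for declaring outliers, and let $\hat\gamma$ be the fraction it declares. Suppose $\mathsf E\hat\gamma\le\gamma$ in every model with three regressors and standard normal errors. Then, for every density $\mathsf f_1$ and every $\delta>0$, there is a model with three regressors and error density $\mathsf f_1$ in which $\mathsf E\hat\gamma\le\gamma+\delta$.*

**Remark 4.1** Let $\mathsf f_1$ be a normal density with 40% contamination, placed arbitrarily far from the origin. A rule whose gauge is at most 1% for all designs will, for some design, declare little more than 1% of the observations on average.

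## 5 Concluding remarks

In the worst case over predetermined regressors, the sum of recursive leverages plays the role of the number of estimated parameters. It determines the minimax rate for smooth error distributions, the boundary for consistency and sharp bounds on the error variance. Recursive residuals attain the minimax rate, while least squares residuals can fall short by a power of $n$.

Three questions remain. The bounds in Theorem 3.7 differ by logarithmic factors. We have not described all pairs of distributions that two regressors can confuse. Finally, we have treated the selection step of the Huber-skip procedure but not the re-estimation step, since deleting observations can increase the leverages of those that remain.

## A Appendix

The constant $C$ may change from line to line and depends at most on $L$. We write $\Phi$ and $\varphi$ for the standard normal distribution function and density.

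### A.1 Proofs of the main tools

**Proof of Lemma 2.1.** The residual sum of squares from the first $i$ observations is $\sum_{j\le i}\varepsilon_j^2-Q_i$. At step $i$ it increases by $(1-h_i)(\varepsilon_i-v_i)^2$. For $h_i<1$ this is the usual updating formula. For $h_i=1$ the new observation is fitted exactly and the earlier fitted values do not change. Summing over $i$ gives (2.2).

Each increase is at most $\sum_j\varepsilon_j^2$, so $(1-h_i)^{1/2}v_i$ is square integrable. Since $h_i$ and $v_i$ are $\mathcal F_{i-1}$-measurable, $\mathsf ER_n=\sigma^2\mathsf EH_n$.

For the last claim we *stop the design at level $a$*: set the regressors to zero from the first $i$ with $H_i>a$. The stopped model satisfies Assumption 2.1 and has leverage sum at most $a$. It agrees with the original model on $\{H_n\le a\}$. Now apply Markov's inequality. ∎

**Proof of Lemma 2.2.**

1. *A predictable reference density.* For $z\in\mathbb R^n$ let $\hat z_i=x_i'V_{i-1}^+\sum_{j<i}x_jz_j$. If $h_i\le1/2$, let $q_i(z_i\mid z_1,\dots,z_{i-1})$ be the $\mathsf N\{\hat z_i,\tau^2/(1-h_i)\}$ density. Otherwise let it be the centred Cauchy density with scale $\tau$. In both cases $q_i$ is $\mathcal F_{i-1}$-measurable. Put $q=\prod_iq_i$ and
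$$G(z)=\sum_i\{g_i(z_i,\varepsilon_i)-\Lambda_i(z_i)\},\qquad M=\int q(z)e^{G(z)}dz.$$
Conditioning on $\mathcal F_{n-1}$ removes the last exponential factor, and integrating over $z_n$ then removes $q_n$. Repeating this gives $\mathsf EM=1$.

2. *Change of measure.* Fix the data and $b$. Let $\pi_b$ be the $\mathsf N(u,\tau^2I_n)$ density. By Jensen's inequality,
$$\int\pi_bG\le\log M+\int\pi_b\log(\pi_b/q).$$
The left side is the sum in the lemma.

3. *The divergence.* The last integral is a sum of $n$ contributions. If $h_i\le1/2$, then $x_i$ is in the range of $V_{i-1}$. Under $\pi_b$, the difference $z_i-\hat z_i$ therefore has mean zero for every $b$. Its variance is $\tau^2(1+x_i'V_{i-1}^+x_i)=\tau^2/(1-h_i)$. The contribution is $-\frac12\log(1-h_i)\le h_i$.

If $h_i>1/2$, the contribution is
$$\log\pi-\tfrac12\log(2\pi e)+\mathsf E_\xi\log\{1+(u_i/\tau+\xi)^2\}\le\log(2+u_i^2/\tau^2).$$
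The total is at most $K_\tau(b)$. ∎

**Proof of Lemma 2.3.** (a) Under $\mathsf P_\theta$ put $u_i=\theta x_{1i}+x_{2i}$. Then
$$y_i=u_i+\varepsilon_i,\qquad u_1=\theta,\qquad u_{i+1}=\rho u_i-\delta_\rho y_i=u_i/\rho-\delta_\rho\varepsilon_i. \tag{A.1}$$
Under the mixture, suppose $u_i$ is $\mathsf N(0,\rho^2-1)$ and independent of $y_1,\dots,y_{i-1}$, as is the case for $i=1$. Then $(y_i,u_{i+1})$ is normal and independent of $y_1,\dots,y_{i-1}$. Its variances are $\rho^2$ and $\rho^2-1$, and its covariance is $(\rho^2-1)/\rho-\delta_\rho=0$. By induction the $y_i$ are independent $\mathsf N(0,\rho^2)$, as under $\mathsf P^*$. The regressors are the same function of $y$ in all the models.

(b) Adding a regressor cannot reduce a leverage, so $h_i\ge x_{1i}^2/\sum_{j\le i}x_{1j}^2\ge1-\rho^{-2}$. Next, $\det V_2=\delta_\rho^2y_1^2$. Add $\delta_\rho\sum_{j\le n}\rho^{-j}y_j$ times the first column of the design to the second. This preserves $\det V_n$ and produces the entries $\delta_\rho\sum_{j=i}^n\rho^{i-1-j}y_j$. By Young's inequality, the new column has length at most $\delta_\rho(\rho-1)^{-1}|y|\le2|y|$. Hence $\det V_n\le4n\rho^{2n}|y|^2$. Apply (2.1) with $m=2$. ∎

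### A.2 An auxiliary result

For $z\in\mathbb R^n$ define
$$D(c,z)=\sum_i\{1_{(\varepsilon_i\le c+z_i)}-\mathsf F(c+z_i)\},\qquad\Omega(z)=\sup_c|D(c,z)-D(c,0)|.$$

**Lemma A.1** *Let Assumption 3.1 hold with $\sigma=1$. Let $n\ge2$ and $0<\lambda\le1$.*

*(a) If each $z_i$ is $\mathcal F_{i-1}$-measurable, then*
$$\mathsf E\Omega(z)\le C\Big\{\lambda\mathsf E\sum_i|z_i|+\lambda^{-1}\log n+n^{-2}\mathsf E|z|^2\Big\}.$$

*(b) Let $\tau=n^{-2}$. There is a variable $Z\ge0$ with $\mathsf EZ\le C\log n$ such that, for all $b$ and with $u_i=x_i'b$,*
$$\Omega(u)\le C\Big[\lambda\sum_i|u_i|+\lambda^{-1}\{Z+K_\tau(b)\}+n^{-2}|u|^2\Big].$$

**Proof of Lemma A.1.** The Lipschitz condition implies $\mathsf f\le A:=L^{1/2}$.

1. *The tails.* For $|c|>n$, the $i$th summand of $D(c,z)$ is bounded in absolute value by
$$1_{(|\varepsilon_i|\ge n/2)}+\mathsf P(|\varepsilon_1|\ge n/2)+1_{(|z_i|>n/2)}.$$
These values of $c$ contribute at most $8n^{-2}\sum_i(\varepsilon_i^2+1+z_i^2)$ to $\Omega(z)$.

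2. *A grid.* Let $\mathcal C=\{j/n:|j|\le n^2\}$. By monotonicity, $D(c,z)\le D(c',z)+nA(c'-c)$ for $c\le c'$. Let $|c|\le n$ and $s=\pm1$. Let $c_s$ be the nearest grid point below $c$ if $s=1$, and above $c$ if $s=-1$. For all $t\in[1/n,3/n]$,
$$s\{D(c,z)-D(c,0)\}\le s\{D(c_s+st,z)-D(c_s,0)\}+4A. \tag{A.2}$$

3. *Exponential moments.* For $c\in\mathcal C$ and $s=\pm1$, put $c'=c+2s/n$ and, for scalar $z$,
$$g(z,e)=s\lambda\{1_{(e\le c'+z)}-1_{(e\le c)}-\mathsf F(c'+z)+\mathsf F(c)\}.$$
Up to sign, $g(z,\varepsilon_i)/\lambda$ is a centred Bernoulli variable with success probability at most $A(|z|+2/n)$. Since $e^x\le1+x+x^2$ for $|x|\le1$, we get $\Lambda(z)\le\lambda^2A(|z|+2/n)$.

4. *Part (a).* The variable $\exp\sum_i\{g(z_i,\varepsilon_i)-\Lambda(z_i)\}$ has mean one. Let $M^*$ be the sum of these variables over $c\in\mathcal C$ and $s$. Then $\mathsf E\log(1+M^*)\le C\log n$. At every grid point,
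$$s\{D(c+2s/n,z)-D(c,0)\}\le\lambda A\Big(\sum_i|z_i|+2\Big)+\lambda^{-1}\log(1+M^*).$$
Combine this with item 1 and with (A.2) at $t=2/n$.

5. *Part (b).* Now let $M^*$ be the sum of the variables $M$ from Lemma 2.2. At every grid point,
$$\mathsf E_\xi\,s\{D(c+2s/n+\tau\xi,u)-D(c,0)\}\le\lambda A\Big(\sum_i|u_i|+3\Big)+\lambda^{-1}\{\log(1+M^*)+K_\tau(b)\}.$$
For $|\xi|\le n$, inequality (A.2) applies with $t=2/n+s\tau\xi$. The event $|\xi|>n$ has probability at most $n^{-2}$, and $|D|\le n$. Average (A.2) over $\xi$ and take $Z=1+\log(1+M^*)+n^{-2}\sum_i\varepsilon_i^2$. ∎

### A.3 Proofs of main results

**Proof of Theorem 3.1.**

1. *Truncation.* Replace $w_{in}$ and $\varepsilon_i^p$ by zero when they exceed $A$ in absolute value. Uniformly in $b$ and $c$, the resulting change is bounded by a variable with mean at most
$$2n^{-1}\sum_i\big\{\mathsf E|w_{in}|1_{(|w_{in}|>A)}\,\mathsf E|\varepsilon_1|^p+\mathsf E|w_{in}|\,\mathsf E|\varepsilon_1|^p1_{(|\varepsilon_1|^p>A)}\big\}.$$
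This vanishes as $n\to\infty$ and then $A\to\infty$. After splitting into positive and negative parts and rescaling, it suffices to treat weights $w_i\in[0,1]$ and a mark $m(\varepsilon_i)\in[0,1]$.

Let $\Psi(c)=\mathsf Em(\varepsilon_1)1_{(\varepsilon_1\le c)}$. It is non-decreasing and uniformly continuous, with modulus $\omega$, say. Denote the centred average in the theorem by $U(c,b)$, so that $|U|\le1$.

2. *The smoothed average on a grid.* Fix $\delta,\lambda\in(0,1)$. Put $\tau=\delta^2$, $a_n=\exp(n^{1/2})$ and $\mathcal C=\delta\mathbb Z\cap[-a_n-2,a_n+2]$. For each $c\in\mathcal C$ and each sign, apply Lemma 2.2 to
$$g_i(z,e)=\pm\lambda w_i\{m(e)1_{(e\le c+z)}-\Psi(c+z)\},$$
for which $\Lambda_i\le\lambda^2$. The sum $M^*$ of the resulting variables $M$ has mean $2|\mathcal C|$, so $\log(1+M^*)=\mathrm O_{\mathsf P}(n^{1/2})$. By the Cauchy–Schwarz inequality, uniformly on $\mathcal B_n$,
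$$K_\tau(b)\le H_n+2H_n\log(2+\tau^{-2})+2(2H_nn\kappa_n)^{1/2}=\mathrm o_{\mathsf P}(n).$$
Hence $|\mathsf E_\xi U(c+\tau\xi,b)|\le\lambda+\mathrm o_{\mathsf P}(1)$, uniformly on $\mathcal C\times\mathcal B_n$.

3. *Removing the smoothing.* For $|c|\le a_n$ choose $c^+\in\mathcal C\cap[c+\delta,c+2\delta]$. If $|\xi|\le1/\delta$, then $c\le c^++\tau\xi\le c+3\delta$. Monotonicity gives
$$U(c,b)\le\mathsf E_\xi U(c^++\tau\xi,b)+\omega(3\delta)+2\mathsf P(|\xi|>1/\delta).$$
The lower bound is symmetric. Since $\delta$ and $\lambda$ are arbitrary, the supremum over $|c|\le a_n$ and $b\in\mathcal B_n$ is $\mathrm o_{\mathsf P}(1)$.

4. *The tails.* On $\mathcal B_n$, the fraction of indices with $|x_i'b|>a_n/2$ is at most $C\kappa_n/n=\mathrm o_{\mathsf P}(1)$. The fraction with $|\varepsilon_i|\ge a_n/2$ also vanishes. So, uniformly and up to $\mathrm o_{\mathsf P}(1)$, the average $U(c,b)$ is zero for $c<-a_n$. For $c>a_n$ it equals $n^{-1}\sum_iw_i\{m(\varepsilon_i)-\mathsf Em(\varepsilon_1)\}$, a martingale average with variance at most $1/n$. ∎

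**Proof of Theorem 3.2.**

1. *Applying Theorem 3.1.* The bound $k_n=\{n/(1+H_n)\}^{1/2}$ in (3.1) diverges in probability. Thus $\beta$ is feasible with probability tending to one. The maximum is then attained, because the feasible residual vectors form a compact set.

Put $u_i=x_i'(\tilde\beta-\beta)$. Since $|u_i|\le|r_i|+|\varepsilon_i|$, on that event $\tilde\beta-\beta\in\mathcal B_n$ with $\kappa_n=1+4k_n$. Theorem 3.1 gives $\|\tilde{\mathsf F}_n-\mathsf G_n\|_\infty=\mathrm o_{\mathsf P}(1)$, where $\mathsf G_n(c)=n^{-1}\sum_i\mathsf F(c+u_i)$.

2. *The criterion.* For a distribution $\mathsf G$ with characteristic function $\chi_{\mathsf G}$, let
$$J(\mathsf G)=\iint e^{-(r-r')^2/2}\,d\mathsf G(r)\,d\mathsf G(r')=\int|\chi_{\mathsf G}(t)|^2\varphi(t)\,dt.$$
Integration by parts gives $|J(\mathsf G)-J(\mathsf G')|\le4\|\mathsf G-\mathsf G'\|_\infty$. As $J(\tilde{\mathsf F}_n)\ge J(\mathsf F_n)$, we obtain
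$$0\le J(\mathsf F)-J(\mathsf G_n)=n^{-2}\sum_{i,j}\Gamma(u_i-u_j)=\mathrm o_{\mathsf P}(1),$$
where $\Gamma(s)=\int|\chi_{\mathsf F}(t)|^2(1-\cos ts)\varphi(t)\,dt$.

3. *Conclusion.* The function $\Gamma$ is continuous and positive off zero. By the Riemann–Lebesgue lemma it has a positive limit at infinity. Hence $\inf_{|s|\ge\delta}\Gamma(s)>0$ for each $\delta>0$. If $|u_i-m_n|>\delta$, then $|u_i-u_j|>\delta$ for at least half of the indices $j$. So the fraction of such $i$ is $\mathrm o_{\mathsf P}(1)$. This proves the first claim. The second follows from item 1 and the uniform continuity of $\mathsf F$. ∎

**Proof of Theorem 3.3.** (a) We have $n\hat\sigma^2=\sum_i\varepsilon_i^2-Q_n$, and $Q_n\ge0$ gives the upper bound. By Lemma 2.1, the last term in (2.2) has variance at most $4\sigma^4n$. Truncating $\varepsilon_i^2$ and using that $h_i\in[0,1]$ is predictable shows that $\sum_ih_i(\varepsilon_i^2-\sigma^2)=\mathrm o_{\mathsf P}(n)$. Thus $Q_n\le\sigma^2H_n+\mathrm o_{\mathsf P}(n)$, which gives the lower bound.

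(b) An estimator that is consistent under every $\mathsf P_\theta$ converges to the $\mathsf N(0,1)$ value under their mixture, by dominated convergence. That mixture is $\mathsf P^*$, where the errors are $\mathsf N(0,\rho^2)$.

Under $\mathsf P^*$, the last logarithm in Lemma 2.3(b) is $\mathrm O_{\mathsf P}(\log n)$. Convexity of $-\log(1-h)$ gives $H_n/n\le1-\rho^{-2}+\mathrm o_{\mathsf P}(1)$, and the reverse bound holds for each $h_i$. Part (a) under $\mathsf P^*$ now gives $\hat\sigma^2\ge1+\mathrm o_{\mathsf P}(1)$. Part (a) under each $\mathsf P_\theta$, and hence under the mixture, gives $\hat\sigma^2\le1+\mathrm o_{\mathsf P}(1)$. ∎

**Proof of Theorem 3.4.** It suffices to obtain the bound $3\delta$.

1. *Scales.* Translation is continuous in $L^1$. So there are decreasing $\eta_i>0$ such that, for $|t|\le\eta_i$ and $k=0,1$,
$$\int|\mathsf f_k(e-t)-\mathsf f_k(e)|\,de\le\delta2^{-i}.$$
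Choose $A_j$ so that both densities give mass at most $\delta2^{-j}$ to $\{|e|>A_j\}$. Choose increasing $s_j>0$ with $A_js_{j-1}/s_j\le2^{-j}\eta_{j-1}$ for $j\ge2$. If $|a_j|\le A_j$ for all $j$, then
$$t_i(a):=s_i\sum_{j>i}a_j/s_j\qquad\text{satisfies}\qquad|t_i(a)|\le\eta_i.$$
By the Borel–Cantelli lemma, $\theta(a)=\sum_ja_j/s_j$ converges almost surely when the $a_j$ are drawn from either density.

2. *The two families.* In both families we write $y_j=p_j+q_j$ and take
$$x_i=s_i\Big(1,\ -\sum_{j<i}p_j/s_j,\ -\sum_{j<i}q_j/s_j\Big)'.$$
A member of either family is indexed by a deterministic sequence $a$ for which $\theta(a)$ converges.

- In the first family the errors have density $\mathsf f_0$, while $p_j=a_j$, $q_j=y_j-a_j$ and $\beta=(\theta(a),1,0)'$.
- In the second family the errors have density $\mathsf f_1$, while $q_j=a_j$, $p_j=y_j-a_j$ and $\beta=(\theta(a),0,1)'$.

Assumption 2.1 holds for every member, and $x_i'\beta=a_i+t_i(a)$. The data are the same function of $(p,q)$ in all these models.

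3. *Mixing.* In the first family, draw the $a_j$ independently from $\mathsf f_1$. Then $p=a$ and $q_i=\varepsilon_i+t_i(a)$. Outside a set of sequences $a$ of probability at most $\delta$, the conditional law of $q$ is within $\sum_i\delta2^{-i}/2=\delta/2$ of that of an independent $\mathsf f_0$ sample. Hence the law of $(p,q)$ is within $3\delta/2$ of that of independent pairs with density $\mathsf f_1\otimes\mathsf f_0$.

In the second family, draw the $a_j$ from $\mathsf f_0$. By symmetry, the law of $(p,q)$ is within $3\delta/2$ of the same product law. ∎

**Proof of Theorem 3.5.** By scale equivariance take $\sigma=1$. We may assume $n\ge2$. Write $H=\mathsf EH_n$.

1. *Decomposition.* Put $z_i=v_i1_{(h_i\le1/2)}$ and $\bar\varepsilon^*=n^{-1}\sum_i\varepsilon_i1_{(h_i\le1/2)}$. The $z_i$ are predictable, $\mathsf E|z|^2\le2H$ by Lemma 2.1, and $\bar e+\bar z=\bar\varepsilon^*$. Except for at most $2H_n$ indices, $e_i-\bar e\le c$ is equivalent to $\varepsilon_i\le c+\bar e+z_i$.

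Expand $\mathsf F(c+\bar e+z_i)$ around $c+\bar\varepsilon^*$. The linear terms sum to zero, so
$$\Big|n^{-1}\sum_i\mathsf F(c+\bar e+z_i)-\mathsf F(c+\bar\varepsilon^*)\Big|\le L|z|^2/n.$$
Therefore
$$\mathsf F_n^{\rm rec}(c)=\mathsf F(c+\bar\varepsilon^*)+(\mathsf F_n-\mathsf F)(c+\bar e)+r_n(c), \tag{A.3}$$
where $n\|r_n\|_\infty\le2H_n+L|z|^2+\Omega(z)$.

2. *The remainder.* We have $\mathsf E\sum_i|z_i|\le(2nH)^{1/2}$. Lemma A.1(a) with $\lambda=\min\{1,(\log n)^{1/2}(nH)^{-1/4}\}$ gives
$$n\mathsf E\|r_n\|_\infty\le C\{H+(nH)^{1/4}(\log n)^{1/2}+\log n\}. \tag{A.4}$$
The middle term is at most $n^{1/2}$ if $H\le n/\log^2n$. Otherwise it is at most $(n\log n)^{1/2}\le CH$.

3. *Part (a).* Use (A.3) and (A.4), together with $\mathsf E|\bar\varepsilon^*|\le n^{-1/2}$ and the Dvoretzky–Kiefer–Wolfowitz bound $\mathsf E\|\mathsf F_n-\mathsf F\|_\infty\le Cn^{-1/2}$.

4. *Part (b).* Choose $a_n=\mathrm o(n^{1/2})$ with $\mathsf P(H_n>a_n)\to0$, and stop the design at level $a_n$. We may then assume $H=\mathrm o(n^{1/2})$, so (A.4) is $\mathrm o(n^{1/2})$. Also $\mathsf E(\bar\varepsilon^*-\bar\varepsilon)^2\le2H/n^2$ and $\bar e=\mathrm o_{\mathsf P}(1)$. The process $n^{1/2}(\mathsf F_n-\mathsf F)$ is asymptotically equicontinuous, so (A.3) gives (3.2). ∎

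**Proof of Theorem 3.7(a).** Take $\sigma=1$, $b=\hat\beta_n-\beta$ and $u_i=x_i'b$. Lemma 2.1 gives $|u|^2=Q_n=\mathrm O_{\mathsf P}(\bar H_n)$, and the intercept gives $\bar u=\bar\varepsilon$. As in (A.3),
$$\sup_c|\hat{\mathsf F}_n(c)-\mathsf F(c+\bar\varepsilon)-(\mathsf F_n-\mathsf F)(c)|\le\{L|u|^2+\Omega(u)\}/n.$$
For $\tau=n^{-2}$ we have $K_\tau(b)\le H_n+2H_n\log(2+n^4Q_n)=\mathrm O_{\mathsf P}(\bar H_n\log n)$. Also $\sum_i|u_i|=\mathrm O_{\mathsf P}\{(n\bar H_n)^{1/2}\}$. Apply Lemma A.1(b) with $\lambda=(\bar H_n/n)^{1/4}$. Finally, $\mathsf F(c+\bar\varepsilon)=\mathsf F(c)+\mathsf f(c)\bar\varepsilon+\mathrm O_{\mathsf P}(n^{-1})$, uniformly in $c$. ∎

**Proof of Theorem 3.7(b).** Let $\ell=\lceil4n\log n/\bar H_n\rceil$, so that $\ell\to\infty$ and $\ell=\mathrm o(n^{2/3})$. Split the sample into $K=\lceil n/\ell\rceil$ consecutive blocks $I_k$. All have length $\ell$ except the last, which has length $r\le\ell$. We show that $\hat{\mathsf F}_n(0)\ge1/2+\ell^{-3/4}/6$ with probability tending to one.

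1. *The design.* Put $\eta=(\pi\ell)^{-1/2}$. For $k<K$, let $Y_k=\ell^{-1/2}\sum_{i\in I_k}\varepsilon_i$. Let $W_k$ be the number of $i\in I_k$ with $|\varepsilon_i|\le\eta$, standardized to mean zero and variance one. Put $a_k=1_{(Y_k+W_k>0)}$. For a constant $B>1$ to be chosen, take $\beta=0$ and
$$x_i=\Big(1,\ B^k,\ -\sum_{j<k}B^{k-j}a_j\Big)'\qquad\text{for }i\in I_k.$$
These regressors are predictable and constant within blocks. The $t$th observation in a block therefore has leverage at most $1/t$. Hence $H_n\le K(1+\log\ell)\le\bar H_n$ for large $n$, whatever $B$ is.

2. *The residuals.* The column space is spanned by the vectors whose values on $I_k$ are
$$1,\qquad B^{k-K},\qquad\sum_{k\le j<K}B^{k-j}a_j.$$
As $B\to\infty$, these converge to $1$, $1_{(k=K)}$ and $a_k1_{(k<K)}$. The limits are linearly independent if both values occur among the $a_k$. In that case the residuals converge to deviations from the averages in three groups: the blocks with $a_k=0$, the blocks with $a_k=1$, and the last block.

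Let $G_n$ be the fraction of errors strictly below their group average. Then $\hat{\mathsf F}_n(0)\ge G_n$ for all large $B$. Since $G_n$ does not depend on $B$, we can choose a deterministic $B=B_n$ so that this inequality fails with probability at most $1/n$ plus the probability that all $a_k$ are equal.

3. *Group averages.* By symmetry, $Y_1$ and $W_1$ are uncorrelated. The summands of $W_1$ are $\mathrm O(\ell^{-1/4})$. By Lindeberg's theorem, $(Y_1,W_1)$ converges to a pair of independent standard normal variables. Second moments are bounded, so
$$\mathsf P(a_1=1)\to1/2,\qquad\mathsf Ea_1Y_1\to(4\pi)^{-1/2},\qquad\mathsf Ea_1W_1\to(4\pi)^{-1/2}.$$
In particular, the probability that all $a_k$ are equal vanishes.

Let $m_a=\ell^{-1/2}\mathsf E(Y_1\mid a_1=a)$. Then $m_1/\eta\to1$, $m_0/\eta\to-1$ and $\sum_a\mathsf P(a_1=a)m_a=0$. The blocks are independent, so the average error in group $a$ is $m_a+\mathrm O_{\mathsf P}(n^{-1/2})$. Choose $\delta_n$ with $n^{1/2}\delta_n\to\infty$ and $\ell^{3/4}\delta_n\to0$, and put $t_a=m_a-\delta_n$. With probability tending to one, the average in group $a$ exceeds $t_a$ for both $a=0$ and $a=1$.

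4. *Counting.* Let $N_k=\#\{i\in I_k:\varepsilon_i\le t_{a_k}\}$. These variables are independent and identically distributed. Since $t_a=\mathrm O(\ell^{-1/2})$, we have $\mathsf E(N_k-\ell/2)^2=\mathrm O(\ell)$. The last block has average $\mathrm O_{\mathsf P}(r^{-1/2})$, so it contributes at least $r/2-\mathrm O_{\mathsf P}(r^{1/2})$ to $nG_n$. Thus
$$nG_n\ge(K-1)\mathsf EN_1+r/2-\mathrm O_{\mathsf P}(n^{1/2}). \tag{A.5}$$

5. *The mean count.* Let $W^*$ be the centred number of errors in $I_1$ that lie in $(t_0,t_1]$. Then
$$\mathsf EN_1=\ell\sum_a\mathsf P(a_1=a)\Phi(t_a)+\mathsf Ea_1W^*.$$
By item 3, the first term is $\ell/2-\varphi(0)\ell\delta_n+\mathrm O(1)=\ell/2+\mathrm o(\ell^{1/4})$.

The intervals $(t_0,t_1]$ and $[-\eta,\eta]$ differ by a set of probability $\mathrm o(\eta)$. So $W^*$ differs from $\{2\varphi(0)\ell\eta\}^{1/2}W_1$ by $\mathrm o(\ell^{1/4})$ in $L^2$. Therefore
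$$\mathsf EN_1=\ell/2+\{2^{1/4}/(2\pi)+\mathrm o(1)\}\ell^{1/4}.$$
Insert this in (A.5), noting that $2^{1/4}/(2\pi)>1/6$ and $n^{-1/2}=\mathrm o(\ell^{-3/4})$. ∎

### A.4 Proofs of application results

**Proof of Theorem 4.1.** (a) Lemma 2.1 gives $Q_n=\mathrm o_{\mathsf P}(n)$, so $\hat\sigma\to\sigma$ in probability. For any $\delta>0$,
$$\mathsf F_n(c-\delta)-Q_n/(n\delta^2)\le\hat{\mathsf F}_n(c)\le\mathsf F_n(c+\delta)+Q_n/(n\delta^2).$$
Hence $\|\hat{\mathsf F}_n-\mathsf F\|_\infty=\mathrm o_{\mathsf P}(1)$. Continuity of $\mathsf F$ also gives $\sup_c|\mathsf F(\hat\sigma c)-\mathsf F(\sigma c)|=\mathrm o_{\mathsf P}(1)$, and the claim follows.

(b) Now $Q_n=\mathrm o_{\mathsf P}(n^{1/2})$, so
$$\hat\sigma-\sigma=(2\sigma n)^{-1}\sum_i(\varepsilon_i^2-\sigma^2)+\mathrm o_{\mathsf P}(n^{-1/2}).$$
The expansion (3.2) is uniform, so it also holds for left limits. Evaluate it at $\pm\hat\sigma c$. Asymptotic equicontinuity gives
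$$\mathsf F_n(\pm\hat\sigma c)=\mathsf F_n(\pm\sigma c)\pm c\,\mathsf f(\pm\sigma c)(\hat\sigma-\sigma)+\mathrm o_{\mathsf P}(n^{-1/2}).$$
Collect the terms. ∎

**Proof of Theorem 4.2.** Apply Theorem 3.4 with $\mathsf f_0=\varphi$. The mean of $\hat\gamma\in[0,1]$ is at most $\gamma$ under the first mixture, and so at most $\gamma+\delta$ under the second. Some member of the second family satisfies the same bound. ∎
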